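\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the First Order Error Expansions for Stochastic Gradient Descent with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Lu (arXiv:2504.13992) expands the weak error between heavy ball stochastic gradient descent and an ODE or SDE in twice the dimension. As printed, the theorem is false. We correct it, justify the corrections by counterexamples, and give a short proof of both cases, with time-dependent learning rates and momentum parameters and arbitrary initial values. Each random process is compared with its own noiseless version, and the two noiseless versions are compared by one exact identity. The expansions follow from Taylor's formula, It\^o's formula and Gronwall estimates for deterministic flows.
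\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes an average of functions $f_i$, $i\in\Gamma$, by following the fields $H_i=-\nabla f_i$ along an i.i.d.\ sequence of indices $\gamma(n)$. With a step size $h$, a diagonal learning rate schedule $U$ and a momentum schedule $\zeta$, its heavy ball variant is
\[
\chi_{n+1}=\chi_n+hU_{nh}H_{\gamma(n)}(\chi_n)+\zeta_{nh}(\chi_n-\chi_{n-1}).
\]
Li, Tai and E \cite{LTE} approximated such algorithms weakly by stochastic differential equations. For $\zeta=0$, Ankirchner and Perko \cite{AP} computed the term of order $h$ in the weak error. Perko \cite[Chapter 3]{Perko} treats general time-dependent one-step methods whose mean field does not depend on $h$. For fixed momentum, Kovachki and Stuart \cite{KS} proved that the noiseless method is within $\Oh(h)$ of a rescaled gradient flow, and Wang et al.\ \cite{Wang} compared the stochastic method with plain SGD.

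Lu \cite[Theorem 2]{Lu} states the Ankirchner--Perko expansions for the pair $(\chi_n,\chi_{n-1})$, viewed as plain SGD in $\R^{2d}$. The argument there uses the Feynman--Kac equation, derivatives of stochastic flows, It\^o--Taylor expansions and an analysis of how the Kolmogorov solution depends on $h$. It also has a gap: the mean field of the pair contains a factor $1/h$, so the theorem for plain SGD does not give constants uniform in $h$. The statement itself needs the corrections listed in Remark~\ref{rem:changes}.

We prove the corrected statement by three comparisons:
\[
\text{algorithm}\ \longleftrightarrow\ \text{noiseless algorithm}\ \longleftrightarrow\ \text{ODE}\ \longleftrightarrow\ \text{SDE}.
\]
In the first and third, both sides have the same drift, so the factor $1/h$ never appears. These two comparisons produce the same term, which cancels in the SDE case. The middle comparison is deterministic. None of the four tools just listed is needed for the expansions. Differentiability of SDE solutions appears only in Proposition~\ref{prop:phih}, which converts between two ways of writing the coefficient.

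Several ingredients are known. Telescoping a weak error and then applying the first order bound to the resulting error density is the method of Talay and Tubaro \cite{TT}. Expansions around a noiseless flow are used by Feng et al.\ \cite{Feng} for SGD and, through It\^o's formula, by Chassagneux, Szpruch and Tse \cite{CST} for particle systems. The slow variable in Lemma~\ref{lem:linear} is a standard device for heavy ball methods \cite{GFJ,Wang}, and the limit in Lemma~\ref{lem:flows} is the rescaled flow of \cite{KS}. Lemma~\ref{lem:euler} is a form of the classical transport of local errors \cite{HNW}. Our contribution is the corrected statement and an arrangement of these ideas that handles the factor $1/h$ at little cost.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the theorem. Sections~\ref{sec:ode} and~\ref{sec:sde} prove its two cases. Section~\ref{sec:examples} contains the counterexamples.

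\section{Preliminaries}\label{sec:prelim}

\subsection{Spaces}

Fix $T>0$. Throughout, $h\in(0,1)$ is such that $N=T/h$ is an integer, and $t_n=nh$. The space $G^\ell$ consists of the $C^\ell$ maps whose derivatives of order at most $\ell$ grow at most polynomially. A family is \emph{bounded in $G^\ell$} if one polynomial bound serves for all its members. Products and compositions of such families are again bounded in $G^\ell$. The symbols $\nabla$ and $D$ refer to the space variable, and a dot denotes a time derivative. Constants $C$, and those implicit in $\Oh$, never depend on $h$ or on time indices.

\subsection{Assumptions}

We absorb the learning rate schedule into the field and study
\begin{equation}\label{eq:hb}
\chi_{n+1}=\chi_n+hH_{\gamma(n)}(t_n,\chi_n)+\zeta_{t_n}(\chi_n-\chi_{n-1}),
\qquad(\chi_0,\chi_{-1})=(x_1,x_0).
\end{equation}
Let $\bar H(t,x)$ be the mean of $H_{\gamma(0)}(t,x)$ and $\sigma\sigma^\top(t,x)$ its covariance matrix. The setting of \cite{Lu} is $H_i(t,x)=U_tH_i(x)$ and $\sigma=U_t\sqrt{\Sigma(x)}$, with $U$ and $\zeta$ diagonal. We assume the following, uniformly in $t\in[0,T]$.
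\begin{enumerate}
\item[(B1)] $\zeta:[0,T]\to\R^{d\times d}$ is smooth, and $c:=1-\max_t\|\zeta_t\|>0$ in operator norm.
\item[(B2)] $|H_i(t,x)|\le C(1+|x|)$ for all $i\in\Gamma$.
\item[(B3)] $\bar H$ is $C^4$ and $\sigma$ is $C^2$ in $(t,x)$. Their space derivatives of orders one and two are bounded, and $\bar H(t,\cdot)$ is bounded in $G^4$.
\end{enumerate}

\section{Main Theorem}\label{sec:main}

For $z=(x,\hat x)\in\R^{2d}$ put
\begin{gather*}
L_tz=\binom{\zeta_t(x-\hat x)}{x-\hat x},\qquad
b_t(z)=\binom{\bar H(t,x)}{0},\qquad
\tilde\sigma_t(z)=\binom{\sigma(t,x)}{0},\\
F_t(z)=h^{-1}L_tz+b_t(z),\qquad S_t=\tilde\sigma_t\tilde\sigma_t^\top .
\end{gather*}
In terms of $Z_n=(\chi_n,\chi_{n-1})$, the recursion \eqref{eq:hb} reads
\[
Z_{n+1}=Z_n+hF_{t_n}(Z_n)+h\xi_n ,
\]
where, given the past, $\xi_n$ has mean zero and covariance $S_{t_n}(Z_n)$. Thus $F$ is the field called $U\bar J$ in \cite{Lu}. The two approximations start at $Z_0=(x_1,x_0)$ and solve
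\[
\dot X_t=F_t(X_t),\qquad dX^h_t=F_t(X^h_t)\,dt+\sqrt h\,\tilde\sigma_t(X^h_t)\,dW_t .
\]
Let $\Phi_{s,t}$ be the flow of the ODE. For a test function $g$ on $\R^{2d}$, which may depend on $x$ alone, define $y_t=g\circ\Phi_{t,T}$ and
\begin{equation}\label{eq:phi}
\begin{aligned}
\phi_t&=\tfrac12\tr[\nabla^2y_t\,F_tF_t^\top]+\partial_t\nabla y_t\cdot F_t+\tfrac12\partial_t^2y_t,\\
\psi_t&=\tfrac12\tr[\nabla^2y_t\,S_t].
\end{aligned}
\end{equation}
All of these depend on $h$ through $F$.

\begin{theorem}\label{thm:main}
Assume (B1)--(B3). The following hold uniformly for $(x_1,x_0)$ in bounded sets. For every $g\in C^4(\R^{2d})$,
\begin{equation}\label{eq:ode}
\E g(Z_N)-g(X_T)=h\int_0^T(\phi_t+\psi_t)(X_t)\,dt+\Oh\bigl(h^2+h|x_1-x_0|\bigr).
\end{equation}
For every $g\in G^4(\R^{2d})$,
\begin{equation}\label{eq:sde}
\E g(Z_N)-\E g(X^h_T)=h\int_0^T\phi_t(X_t)\,dt+\Oh\bigl(h^2+h|x_1-x_0|\bigr).
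\end{equation}
\end{theorem}

\begin{remark}[The remainder $\Oh(h^2)$]
In \cite[Remark 1]{Lu}, $x_1$ is obtained from $x_0$ by one SGD step. Then $|x_1-x_0|\le Ch$ by (B2). The theorem applies conditionally on $x_1$, and both remainders are $\Oh(h^2)$.

If $\zeta=0$ and $g$ depends only on $x$, then $x_0$ plays no role and may be set equal to $x_1$. This gives the expansions for plain SGD \cite[Theorems 3 and 5]{Lu}, with remainder $\Oh(h^2)$ from any starting point. Used in dimension $2d$ with the field $U_tJ$, this case also covers the reading of \cite[Theorem 2]{Lu} in which $J$ is held fixed as $h\to0$, for any initial pair and any momentum parameter.
\end{remark}

\begin{remark}[Differences from the printed statement]\label{rem:changes}
There are four changes of substance. Section~\ref{sec:examples} shows that the theorem fails if any one of them is undone.
\begin{enumerate}
\item The term $\psi$ is restored in \eqref{eq:ode}. A covariance term is present in \cite[Theorem 3]{Lu} but missing from \cite[Theorem 2]{Lu}.
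\item $\bar H$ has four derivatives. The assumptions of \cite{Lu} mention two, although its proofs take $y$ to be $C^\infty$.
\item The momentum satisfies $\|\zeta_t\|<1$.
\item The remainder contains $h|x_1-x_0|$.
\end{enumerate}
Elsewhere we resolve inconsistencies in the printed statement by following its proofs. The field $F$ comes from the recursion displayed in \cite[Section 4.2]{Lu}, with which the printed potential $j$ and the factor $h$ in the printed $U_t$ disagree. The SDE is the one in $\R^{2d}$. Its test functions have polynomial growth, as in \cite[Theorem 5]{Lu}, since otherwise $\E g(X_T^h)$ need not exist. The coefficient in \eqref{eq:sde} is the one reached at the end of \cite[Section 5.1]{Lu}. Proposition~\ref{prop:phih} gives the version built from the SDE, which is the one displayed in \cite[Theorem 2]{Lu}.
\end{remark}

\section{ODE Approximation}\label{sec:ode}

Let $\Psi_{k,n}$ be the flow, from step $k$ to step $n$, of the noiseless recursion $z\mapsto z+hF_{t_j}(z)$. Put
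\[
z_n=\Psi_{0,n}(Z_0),\qquad Y_n=g\circ\Psi_{n,N}.
\]
Figure~\ref{fig:plan} shows the plan. Lemmas~\ref{lem:linear} and~\ref{lem:flows} provide the bounds that make it uniform in $h$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth]
\node[draw] (a) at (0,2) {$\E g(Z_N)$};
\node[draw] (b) at (0,0) {$g(z_N)$};
\node[draw] (c) at (5,0) {$g(X_T)$};
\node[draw] (d) at (5,2) {$\E g(X^h_T)$};
\draw[->,thick] (b)--node[left]{$+h\int\psi$} node[right]{Lemma~\ref{lem:chain}}(a);
\draw[->,thick] (c)--node[above]{$+h\int\phi$} node[below]{Lemma~\ref{lem:euler}}(b);
\draw[->,thick] (c)--node[right]{$+h\int\psi$} node[left]{Lemma~\ref{lem:ito}}(d);
\end{tikzpicture}
\caption{The three comparisons and their leading terms.}\label{fig:plan}
\end{figure}

Write $A_t=I-\zeta_t$. Since $q\cdot A_tq\ge c|q|^2$, the matrix $A_t$ is invertible, and for $s\le t$,
\begin{equation}\label{eq:damp}
h\dot q=-Aq+e\quad\Longrightarrow\quad |q_t|\le e^{-c(t-s)/h}|q_s|+c^{-1}\sup_r|e_r| .
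\end{equation}
Errors will be measured by $\rho(t)=h+e^{-ct/h}$. This function changes by a bounded factor when $t$ moves by at most $h$, and
\begin{equation}\label{eq:rho}
\int_0^T\rho(t)\,dt\le Ch,\qquad \int_0^T\rho(t)\rho(T-t)\,dt\le Ch^2 .
\end{equation}
Define $\Pi_t(x,\hat x)=(m,m)$, where $m=\hat x+A_t^{-1}(x-\hat x)$. Direct substitution gives $\Pi_tL_t=0$.

\begin{lemma}\label{lem:linear}
Let $P_{s,t}$ be the propagator of $h\dot z=L_tz$, and let $Q_{k,n}$ be that of $z\mapsto z+L_{t_j}z$. Then
\[
\|P_{s,t}-\Pi_s\|\le C\rho(t-s),\qquad \|Q_{k,n}-\Pi_{t_k}\|\le C\rho(t_n-t_k).
\]
In particular, $P$ and $Q$ are bounded.
\end{lemma}

\begin{proof}
Along a solution put $q=x-\hat x$ and $m=\hat x+A^{-1}q$, with $A$ taken at the current time. The two systems become
\begin{align*}
h\dot q&=-A_tq, & \dot m&=\Bigl(\frac{d}{dt}A_t^{-1}\Bigr)q,\\
q_{j+1}&=\zeta_{t_j}q_j, & m_{j+1}-m_j&=(A_{t_{j+1}}^{-1}-A_{t_j}^{-1})\,q_{j+1}.
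\end{align*}
Start from a unit vector. In both cases $|q|\le Ce^{-cr/h}$ after a time $r$, so $m$ moves by $\Oh(h)$ in total. Both $x$ and $\hat x$ equal $m+\Oh(|q|)$.
\end{proof}

Let $\Theta_{s,t}(z)=(m_t,m_t)$, where $\dot m_t=A_t^{-1}\bar H(t,m_t)$ and $(m_s,m_s)=\Pi_sz$. This map is $C^4$ in $(s,t,z)$ and does not depend on $h$.

\begin{lemma}\label{lem:flows}
The maps $\Phi_{s,t}$ and $\Psi_{k,n}$ are bounded in $G^4$, and $|Z_n|\le C$ surely. On every closed ball $B$,
\[
\|\Phi_{s,t}-\Theta_{s,t}\|_{C^2(B)}\le C\rho(t-s),\qquad
\|\Psi_{k,n}-\Theta_{t_k,t_n}\|_{C^2(B)}\le C\rho(t_n-t_k).
\]
\end{lemma}

\begin{proof}
Variation of constants and the definition of $\Theta$ give
\begin{align}
\Phi_{s,t}&=P_{s,t}+\int_s^tP_{r,t}\,b_r\circ\Phi_{s,r}\,dr,\label{eq:v1}\\
\Psi_{k,n}&=Q_{k,n}+h\sum_{j=k}^{n-1}Q_{j+1,n}\,b_{t_j}\circ\Psi_{k,j},\label{eq:v2}\\
\Theta_{s,t}&=\Pi_s+\int_s^t\Pi_r\,b_r\circ\Theta_{s,r}\,dr.\label{eq:v3}
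\end{align}
The kernels are bounded and $b$ grows linearly, so Gronwall's inequality bounds $\Phi_{s,t}(z)$ and $\Psi_{k,n}(z)$ by $C(1+|z|)$. The same argument bounds $Z_n$, which satisfies \eqref{eq:v2} with $(H_{\gamma(j)},0)$ in place of $b$.

Differentiate \eqref{eq:v1} or \eqref{eq:v2} $\ell$ times, where $1\le\ell\le4$. The $\ell$-th derivative of the flow enters the right side linearly, with the bounded coefficient $P\,Db$ or $Q\,Db$. The other terms involve only lower derivatives of the flow and derivatives of $b$. Induction and Gronwall's inequality give the bound in $G^4$.

By \eqref{eq:v3}, Lemma~\ref{lem:linear} and \eqref{eq:rho}, $\Theta$ satisfies \eqref{eq:v1} up to an error $\Oh(\rho(t-s))$ in $C^2(B)$. Since $b$ is $C^3$, composition with $b_r$ is Lipschitz on bounded subsets of $C^2(B)$, uniformly in $r$. Hence $\delta(t)=\|\Phi_{s,t}-\Theta_{s,t}\|_{C^2(B)}$ satisfies
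\[
\delta(t)\le C\rho(t-s)+C\int_s^t\delta(r)\,dr .
\]
Gronwall's inequality gives $\delta(t)\le C\rho(t-s)+C\int_0^T\rho\le C\rho(t-s)$. The proof for $\Psi$ is the same with sums, because replacing the integral in \eqref{eq:v3} by $h\sum_j\Pi_{t_{j+1}}b_{t_j}\circ\Theta_{t_k,t_j}$ costs $\Oh(h)$ in $C^2(B)$.
\end{proof}

For the rest of this section $g\in C^4$. By Lemma~\ref{lem:flows}, $Y_n$ and $y_t$ are bounded in $C^4$ on every ball. Put $w_t=g\circ\Theta_{t,T}$. Since $\Theta$ is $C^4$ and independent of $h$, the lemma also gives, for $t\in[t_n,t_{n+1}]$,
\begin{align}
|z_n-X_t|+|z_{n+1}-X_t|&\le C\rho(t),\label{eq:closez}\\
\|Y_{n+1}-w_t\|_{C^2(B)}+\|y_t-w_t\|_{C^2(B)}&\le C\rho(T-t).\label{eq:closey}
\end{align}

\begin{lemma}\label{lem:chain}
$\displaystyle \E g(Z_N)-g(z_N)=h\int_0^T\psi_t(X_t)\,dt+\Oh(h^2)$.
\end{lemma}

\begin{proof}
Let $a\in C^2$ and $n\le N$. Write $a_k=a\circ\Psi_{k,n}$ and $Z_k^+=\Psi_{k,k+1}(Z_k)$. Then $Z_{k+1}=Z_k^++h\xi_k$ and $a_k(Z_k)=a_{k+1}(Z_k^+)$, so
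\begin{equation}\label{eq:tele}
\E a(Z_n)-a(z_n)=\sum_{k<n}\E\bigl[a_{k+1}(Z_k^++h\xi_k)-a_{k+1}(Z_k^+)\bigr].
\end{equation}
The vectors $Z_k^+$ and $\xi_k$ are bounded. In the Taylor expansion of each summand the linear term has mean zero. Hence
\begin{equation}\label{eq:first}
\E a(Z_n)=a(z_n)+\Oh(h),
\end{equation}
with a constant that depends on $a$ only through its $C^2$ norm on a fixed ball.

Now take $a=g$ and $n=N$ in \eqref{eq:tele}, and expand one order further:
\[
\E g(Z_N)-g(z_N)=h^2\sum_{k<N}\E\theta_k(Z_k)+\Oh(h^2),
\]
where $\theta_k=\tfrac12\tr[((\nabla^2Y_{k+1})\circ\Psi_{k,k+1})\,S_{t_k}]$. The functions $\theta_k$ are bounded in $C^2$ on every ball, so \eqref{eq:first} gives $\E\theta_k(Z_k)=\theta_k(z_k)+\Oh(h)$. By \eqref{eq:closez} and \eqref{eq:closey},
\[
\theta_k(z_k)=\psi_t(X_t)+\Oh\bigl(\rho(t)+\rho(T-t)\bigr),\qquad t\in[t_k,t_{k+1}].
\]
Integrate in $t$, sum over $k$ and use \eqref{eq:rho}.
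\end{proof}

To compare $z_N$ with $X_T$, we first simplify $\phi$. Put $\lambda_t=\nabla y_t(X_t)$. The chain rule gives
\begin{equation}\label{eq:chainrule}
\frac{d^2}{dt^2}\,y_t(X_t)=2\phi_t(X_t)+\nabla y_t(X_t)\cdot\ddot X_t .
\end{equation}
Since $y_t(X_t)=g(X_T)$ is constant,
\begin{equation}\label{eq:beta}
\phi_t(X_t)=-\tfrac12\beta_t,\qquad\text{where }\beta_t=\lambda_t\cdot\ddot X_t .
\end{equation}
Set $\kappa=1+|x_1-x_0|/h$. Then $h\kappa\le C$, and the remainder in Theorem~\ref{thm:main} is $\Oh(\kappa h^2)$.

\begin{lemma}\label{lem:path}
We have $|\ddot X_t|\le C\kappa\rho(t)/h$ and $\int_0^T|\dot\beta_t|\,dt\le C\kappa$.
\end{lemma}

\begin{proof}
Write $X=(x,\hat x)$ and $p=(x-\hat x)/h$. The ODE gives
\[
\dot X=(\bar H(t,x)+\zeta p,\;p),\qquad h\dot p=-Ap+\bar H(t,x).
\]
By \eqref{eq:damp}, $|p_t|+|\dot X_t|\le C(1+\kappa e^{-ct/h})$. In particular,
\[
\int_0^T|\dot X_t|^2dt\le C(1+h\kappa^2)\le C\kappa .
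\]
Differentiating the equation for $p$ gives $h\ddot p=-A\dot p+\Oh(\kappa)$, and $|\dot p_0|\le C\kappa/h$. A second use of \eqref{eq:damp} yields $|\dot p_t|+|\ddot X_t|\le C\kappa\rho(t)/h$.

The vector $\lambda_t$ is bounded. It solves $\dot\lambda=-DF^\top\lambda$, because $D\Phi_{0,t}(Z_0)^\top\lambda_t$ is constant. Differentiating the ODE twice gives
\[
\dddot X=DF\,\ddot X+\partial_t^2F+2\,\partial_tDF\,\dot X+D^2F(\dot X,\dot X).
\]
The two terms of $\dot\beta$ that contain $DF\,\ddot X$ therefore cancel, and
\begin{equation}\label{eq:betadot}
\dot\beta=\lambda\cdot\bigl(\partial_t^2F+2\,\partial_tDF\,\dot X+D^2F(\dot X,\dot X)\bigr).
\end{equation}
The part $h^{-1}L$ of $F$ contributes $(\ddot\zeta p+2\dot\zeta\dot p,\,0)$ to the bracket, and the part $b$ contributes $\Oh(1+|\dot X|^2)$. Both are $\Oh(\kappa)$ in $L^1[0,T]$.
\end{proof}

\begin{lemma}\label{lem:euler}
$\displaystyle g(z_N)-g(X_T)=h\int_0^T\phi_t(X_t)\,dt+\Oh(\kappa h^2)$.
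\end{lemma}

\begin{proof}
For $t\in[t_n,t_{n+1}]$ let $\tau=t_{n+1}-t$. Over this interval the point $X_t+\tau\dot X_t$ travels from $\Psi_{n,n+1}(X_{t_n})$ to $X_{t_{n+1}}$ with velocity $\tau\ddot X_t$. Since $Y_n=Y_{n+1}\circ\Psi_{n,n+1}$, we obtain the exact identity
\begin{align*}
g(X_T)-g(z_N)&=\sum_{n<N}\bigl[Y_{n+1}(X_{t_{n+1}})-Y_n(X_{t_n})\bigr]\\
&=\sum_{n<N}\int_{t_n}^{t_{n+1}}\tau\,\nabla Y_{n+1}(X_t+\tau\dot X_t)\cdot\ddot X_t\,dt .
\end{align*}
The vector $\tau\dot X_t=L_t(\tau X_t/h)+\Oh(h)$ is bounded. As $\Pi_tL_t=0$, the function $w_t$ is invariant under translation by the range of $L_t$. Thus $\nabla w_t(X_t+\tau\dot X_t)=\nabla w_t(X_t)+\Oh(h)$, and \eqref{eq:closey} gives
\[
\nabla Y_{n+1}(X_t+\tau\dot X_t)=\lambda_t+\Oh(\rho(T-t)).
\]
By Lemma~\ref{lem:path} and the second bound in \eqref{eq:rho},
\[
g(X_T)-g(z_N)=\int_0^T\tau\beta_t\,dt+\Oh(\kappa h^2).
\]
On each interval $\tau-h/2$ has mean zero, so replacing $\tau$ by $h/2$ costs at most $h^2\int_0^T|\dot\beta|\le C\kappa h^2$. Now use \eqref{eq:beta}.
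\end{proof}

\subsection{Proof of Theorem \ref{thm:main}, ODE Case}

Add Lemmas~\ref{lem:chain} and~\ref{lem:euler}. \qed

\section{SDE Approximation}\label{sec:sde}

Here It\^o's formula takes the place of \eqref{eq:tele}. Let $X^{h,s,z}$ be the solution of the SDE that starts from $z$ at time $s$.

\begin{lemma}\label{lem:ito}
For $g\in G^4$, $\displaystyle \E g(X^h_T)-g(X_T)=h\int_0^T\psi_t(X_t)\,dt+\Oh(h^2)$.
\end{lemma}

\begin{proof}
For each $h$ the coefficients are Lipschitz, so the solution is unique and has finite moments. Variation of constants gives
\begin{equation}\label{eq:v4}
X^{h,s,z}_t=P_{s,t}z+\int_s^tP_{r,t}b_r(X^{h,s,z}_r)\,dr+\sqrt h\int_s^tP_{r,t}\tilde\sigma_r(X^{h,s,z}_r)\,dW_r .
\end{equation}
Apply the Burkholder--Davis--Gundy inequality for fixed $t$, and then Gronwall's inequality. Since $P$ is bounded, every moment of $X_t^{h,s,z}$ is bounded uniformly in $h,s,t$ and in $z$ from a ball.

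Let $a\in G^2$. The functions $a_r=a\circ\Phi_{r,t}$ are bounded in $G^2$ by Lemma~\ref{lem:flows}. They are constant along solutions of the ODE, so $\partial_ra_r+F_r\cdot\nabla a_r=0$. In It\^o's formula the stochastic integral has mean zero by the moment bounds, and therefore
\begin{equation}\label{eq:ito}
\E a(X^{h,s,z}_t)-a(\Phi_{s,t}(z))=\frac h2\int_s^t\E\tr[\nabla^2a_r\,S_r](X^{h,s,z}_r)\,dr=\Oh(h),
\end{equation}
uniformly for $a$ bounded in $G^2$. Take $s=0$ and $z=Z_0$. For $a=g$ and $t=T$ this reads
\[
\E g(X^h_T)-g(X_T)=h\int_0^T\E\psi_r(X^h_r)\,dr .
\]
The functions $\psi_r$ are bounded in $G^2$. So \eqref{eq:ito} with $a=\psi_r$ and $t=r$ gives $\E\psi_r(X^h_r)=\psi_r(X_r)+\Oh(h)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}, SDE Case}

Subtract Lemma~\ref{lem:ito} from \eqref{eq:ode}. \qed

\subsection{A Second Form of the Coefficient}

Let $g\in G^4$ and $y^h_s(z)=\E g(X_T^{h,s,z})$. Define $\varphi^h$ by the formula \eqref{eq:phi} for $\phi$, with $y^h$ in place of $y$. As in \cite{Lu}, this definition presupposes that $y^h$ is $C^2$ in $(s,z)$.

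\begin{proposition}\label{prop:phih}
Whenever $y^h$ is $C^2$, \eqref{eq:sde} also holds with $\varphi^h$ in place of $\phi$.
\end{proposition}

\begin{proof}
We use a textbook result \cite[Chapter 5]{Friedman}. Suppose the coefficients of an SDE are continuous and have bounded continuous space derivatives of orders one and two. Then the solution is twice mean-square differentiable in its starting point, and the derivatives solve the formally differentiated equations. The expectation of a $G^2$ function of the solution may be differentiated twice under $\E$, and it solves the backward Kolmogorov equation.

Differentiate \eqref{eq:v4} once and twice in $z$. The moment argument of Lemma~\ref{lem:ito} bounds all moments of both derivatives uniformly in $h$. Hence $\nabla^2y^h=\Oh(1)$ on balls, and the Kolmogorov equation gives
\[
\frac{d}{dt}\,y^h_t(X_t)=-\frac h2\tr[\nabla^2y^h_t\,S_t](X_t)=\Oh(h).
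\]
By \eqref{eq:ito}, $y^h_s(z)-y_s(z)=h\int_s^T\E\psi_r(X_r^{h,s,z})\,dr$, so $\nabla y^h-\nabla y=\Oh(h)$ on balls. The chain rule \eqref{eq:chainrule} holds equally for $y^h$ and $\varphi^h$. Integrating it and using \eqref{eq:beta},
\[
2\int_0^T(\varphi^h_t-\phi_t)(X_t)\,dt=\Bigl[\frac{d}{dt}\,y^h_t(X_t)\Bigr]_0^T-\int_0^T(\nabla y^h_t-\nabla y_t)(X_t)\cdot\ddot X_t\,dt .
\]
This is $\Oh(\kappa h)$, because $\int_0^T|\ddot X|\le C\kappa$ by Lemma~\ref{lem:path}.
\end{proof}

\section{Counterexamples to the Printed Statement}\label{sec:examples}

The examples follow the order of Remark~\ref{rem:changes}. In each, $d=T=1$, so all fields are gradients. The index $\gamma(n)$ is uniform on $\{-1,1\}$, and $g$ depends only on $x$. We write $\alpha_t$ for the first coordinate of $X_t$. When $\zeta=\frac12$ and $x_1=x_0=0$,
\[
\chi_n=h\sum_{k<n}K_{n-k}H_{\gamma(k)}(\chi_k),\qquad K_j=2-2^{1-j}\in[1,2].
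\]

\begin{example}[$\psi$ cannot be omitted]
Take $\zeta=\frac12$, $x_1=x_0=0$, $H_{\pm1}=\pm1$ and $g=x^2$. Then $X\equiv0$, so $\phi_t(X_t)=0$ by \eqref{eq:beta}. But $\E\chi_N^2\ge Nh^2=h$.
\end{example}

\begin{example}[Three derivatives do not suffice]
Take $\zeta=\frac12$, $x_1=x_0=0$, $H_{\pm1}=\pm1+a$ and $g=x$. Here $a$ is nondecreasing and $C^3$, equals $\max(x,0)^{7/2}$ for $x\le2$, and is constant for $x\ge3$. Again $X\equiv0$ and $\phi_t(X_t)=0$. Since $a''(0)=0$, the second derivative of the flow vanishes at $0$, so $\psi_t(X_t)=0$ too.

As $a\ge0$, we have $\chi_n\ge M_n:=h\sum_{k<n}K_{n-k}\gamma(k)$. The variable $M_n$ is symmetric and $|M_n|\le2$, so Jensen's inequality gives
\[
\E a(\chi_n)\ge\tfrac12\E|M_n|^{7/2}\ge\tfrac12(nh^2)^{7/4}.
\]
Therefore $\E\chi_N\ge h\sum_{n<N}\E a(\chi_n)\ge h^{7/4}/C$, which is not $\Oh(h^2)$.
\end{example}

\begin{example}[$\zeta=1$ must be excluded]
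Take $\zeta=1$, $x_1=x_0=0$, $H\equiv1$ and $g=x^2$. Then $\alpha_t=t+t^2/(2h)$ and $\chi_N=hN(N+1)/2=\alpha_T-\frac12$. Moreover $\ddot X=(1,1)/h$, and the flow commutes with translations along $(1,1)$. By \eqref{eq:beta}, $h\int_0^T\phi_t(X_t)\,dt=-\alpha_T$. The remainder in \eqref{eq:ode} is thus exactly $\frac14$.
\end{example}

\begin{example}[For fixed $x_1\ne x_0$ the remainder can have order $h$]
Take $\zeta=\frac12$, $(x_1,x_0)=(0,-1)$, $H_{\pm1}=a$ and $g=x$. Here $a\ge0$ is smooth, nonzero and compactly supported in $(0,\frac12)$. Put $\mu=\int a(x)(1-x)^{-1}dx>0$. There is no noise, and the iterates $\chi_n=1-2^{-n}$ miss the support of $a$.

For the ODE, in the variables of Lemma~\ref{lem:linear}, we have $\alpha=m-q$ and
\[
\dot m=2a(\alpha),\qquad \dot q=a(\alpha)-\frac q{2h},\qquad m_0=q_0=1 .
\]
Thus $\dot\alpha=a(\alpha)+q/(2h)\ge e^{-t/(2h)}/(2h)$, so $\alpha$ increases and reaches $\frac12$ by time $2h\log2$. Until it does, $m=1+\Oh(h)$, and hence
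\[
\dot\alpha=\frac{1-\alpha}{2h}+\Oh(1),\qquad t=-2h\log(1-\alpha)+\Oh(h^2).
\]
Afterwards $m$ is constant and $q$ decays exponentially. Changing variables from $t$ to $\alpha$ in $\int 2a(\alpha)\,dt$ gives $\alpha_T=1+4h\mu+\Oh(h^2)$.

Near the trajectory $w_t=2x-\hat x$. By \eqref{eq:closey}, the first coordinate of $\lambda_t$ is therefore $2+\Oh(h)$ while $\alpha\le\frac12$. Then \eqref{eq:betadot} reads $\dot\beta=(2+\Oh(h))\,a''(\alpha)\dot\alpha^2$, and $\beta_T$ is exponentially small. Integrating by parts in $t$, and then twice in $x$,
\begin{align*}
\int_0^T\phi_t(X_t)\,dt&=\frac12\int_0^Tt\dot\beta_t\,dt+\Oh(h)\\
&=-\int_0^{1/2}(1-x)\log(1-x)\,a''(x)\,dx+\Oh(h)=-\mu+\Oh(h).
\end{align*}
The remainder in both \eqref{eq:ode} and \eqref{eq:sde} is $-3h\mu+\Oh(h^2)$.
\end{example}

\section{Conclusion}

The first order weak error of heavy ball SGD has two parts. The term $\phi$ is the error of Euler's method along one deterministic path. The term $\psi$ is the effect of small noise, and it is the same for the algorithm and for the SDE. Estimating the two separately proves the corrected main theorem of \cite{Lu} with constants uniform in $h$. We make no claim about the separate second order statement in \cite[Section 6]{Lu}.

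\begin{thebibliography}{99}

\bibitem{AP} S. Ankirchner and S. Perko. A comparison of continuous-time approximations to stochastic gradient descent. \emph{J. Mach. Learn. Res.} 25(13):1--55, 2024.

\bibitem{CST} J.-F. Chassagneux, L. Szpruch and A. Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. arXiv:1901.02556.

\bibitem{Feng} Y. Feng, T. Gao, L. Li, J.-G. Liu and Y. Lu. Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. arXiv:1902.00635.

\bibitem{Friedman} A. Friedman. \emph{Stochastic Differential Equations and Applications}, Vol.~1. Academic Press, 1975.

\bibitem{GFJ} E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. \emph{European Control Conference}, 2015.

\bibitem{HNW} E. Hairer, S. P. N{\o}rsett and G. Wanner. \emph{Solving Ordinary Differential Equations I}, 2nd ed. Springer, 1993.

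\bibitem{KS} N. B. Kovachki and A. M. Stuart. Continuous time analysis of momentum methods. arXiv:1906.04285.

\bibitem{LTE} Q. Li, C. Tai and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: Mathematical foundations. \emph{J. Mach. Learn. Res.} 20:1--47, 2019.

\bibitem{Lu} E. Lu. First and second order approximations to stochastic gradient descent methods with momentum terms. arXiv:2504.13992, 2025.

\bibitem{Perko} S. Perko. \emph{Modified Equations for Stochastic Optimization}. Dissertation, Friedrich-Schiller-Universit\"at Jena. arXiv:2511.20322, 2025.

\bibitem{TT} D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.} 8(4):483--509, 1990.

\bibitem{Wang} R. Wang, S. Malladi, T. Wang, K. Lyu and Z. Li. The marginal value of momentum for small learning rate SGD. arXiv:2307.15196.

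\end{thebibliography}

\end{document}
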